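# On the size of the finite termination neighbourhood for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Kanzow showed that a generalized Newton step with a nonsingular Jacobian reaches a solution of a linear complementarity problem (LCP) from every point closer to it than $\delta/3$, where $\delta$ is the smallest positive component of the solution. We ask how far this radius can be enlarged by any method. For P-matrices of order $n$ and any fixed $\varepsilon>0$, a polynomial-time method with radius $n^\varepsilon\delta$ exists only if all P-matrix LCPs can be solved in polynomial time. The proof reduces a P-matrix LCP of order $m$ to $m+1$ larger ones, one of which has a strictly complementary solution with all positive components in $[1,12(m+1)]$. For deterministic methods that access a P-matrix only through Newton systems, the worst-case number of systems jumps from $1$ to $n$ as the maximum-norm radius passes $\delta/2$. For nondegenerate matrices and fixed $\rho$, the Euclidean radius $\rho\delta$ is attained by testing $O(n^{\lfloor\rho^2/2\rfloor}\log n)$ index sets. Under the Exponential Time Hypothesis, no algorithm has a running time with exponent $o(\rho^2)$.

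*Keywords:* linear complementarity problems; finite termination; generalized Jacobians; P-matrices; lower bounds

## 1 Introduction

Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a pair $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

Its solutions are the zeros of

$$F(z):=\begin{pmatrix}Mx+q-y\\ \min\{x,y\}\end{pmatrix}.$$

For a solution $z^*$, let $\delta(z^*)$ be its smallest positive component, with $\delta(0):=\infty$. Building on an idea of Kojima and Shindo [11], Fischer and Kanzow [7] proved that a Newton step for $F$, taken with any nonsingular element of the generalized Jacobian, lands on $z^*$ from every point at distance less than $\delta(z^*)/3$. They deduced local finite termination of the algorithm of Harker and Pang [8].

This radius involves neither the dimension nor a condition number of $M$. The same proof allows any factor below $1/\sqrt2$ in the Euclidean norm, and below $1/2$ in the maximum norm. One might hope that a more elaborate method could start at distance $\rho\,\delta(z^*)$ with a much larger $\rho$. We establish three limits for the two matrix classes treated in [7].

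1. For P-matrices, a polynomial-time method with $\rho=n^\varepsilon$, for any fixed $\varepsilon>0$, would solve every P-matrix LCP in polynomial time without a starting point. This is our main result. It holds because the general problem reduces to problems in which all numbers $x_i^*+y_i^*$ agree up to a factor linear in the original dimension.
2. A deterministic method that accesses a P-matrix only through Newton systems needs $n$ systems in the worst case as soon as $\rho>1/2$ in the maximum norm. That many systems reveal the whole matrix. This bound needs no complexity assumption.
3. For nondegenerate matrices and the Euclidean norm, every fixed $\rho$ is attainable in polynomial time, with an exponent of order $\rho^2$. This order is optimal under the Exponential Time Hypothesis. In the maximum norm, every $\rho>1/2$ gives an NP-hard problem.

Several earlier works are related. Procedures that round a sufficiently accurate iterate to an exact solution were given by Ye [17] for linear programs and by Illés et al. [10] for sufficient LCPs. Roubal [16] recently obtained a residual test for one-step termination of a semismooth* Newton method. These results give sufficient conditions for termination.

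Among lower bounds, Dussault, Frappier and Gilbert [6] showed that a scheme containing the Harker–Pang algorithm can take $n$ iterations. Borzechowski and Weber [1] proved a bound of $n$ queries for deterministic methods that see only the signs of basic solutions. Our bound applies to methods that see exact solutions of arbitrary Newton systems and start just outside the one-step neighbourhood.

The general LCP is NP-complete by a theorem of Chung [3]. For P-matrices, NP-hardness would imply NP = coNP [13], and no polynomial-time algorithm is known; see Ma, Végh and Vladu [12] for a recent account. Equivalence with the general P-matrix problem is therefore the natural form of hardness in our main result. We know of no earlier lower bound on running time in terms of the radius $\rho$.

Section 2 states the problem precisely. Sections 3, 4 and 5 prove the three results in the order above, and Section 6 lists what remains open.

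We write $\mathcal I:=\{1,\dots,n\}$, $e$ for a vector of ones and $e_i$ for a unit vector. Subvectors and principal submatrices are denoted by $x_J$ and $M_{JJ}$. We put $s_+:=\max\{s,0\}$ componentwise, and $\operatorname{mid}(a,t,b)$ is the projection of $t$ onto $[a,b]$. Statements about running time refer to rational data, whose binary encoding length is called their size.

## 2 Mathematical Background

A matrix is *nondegenerate* if all its principal minors are nonzero, and a *P-matrix* if they are all positive. We use two facts from [4]. An LCP with a P-matrix has exactly one solution. Moreover, $M$ is a P-matrix if and only if

$$x_i(Mx)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad x=0. \tag{1}$$

A solution is *strictly complementary* if $x^*+y^*>0$.

For $a\in[0,1]^n$, put $D_a:=\operatorname{diag}(a)$ and

$$G(a):=\begin{pmatrix}M&-I\\ D_a&I-D_a\end{pmatrix}.$$

The generalized Jacobian $\partial F(z)$ consists of those $G(a)$ with $a_i=1$ if $x_i<y_i$ and $a_i=0$ if $x_i>y_i$. If $M$ is a P-matrix, every $G(a)$ is nonsingular. If $M$ is nondegenerate, this holds for $a\in\{0,1\}^n$; see [7, Theorems 5 and 6].

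**Definition 1** *Let $\nu\in\{2,\infty\}$ and $\rho>0$. A pair $(z^0,\delta)$ is a $(\rho,\nu)$-start for a solution $z^*$ if*

$$0<\delta\le\delta(z^*)\qquad\text{and}\qquad\|z^0-z^*\|_\nu\le\rho\delta.$$

*The termination problem $T_\nu(\rho)$ is to find a solution of $\mathrm{LCP}(q,M)$, given a $(\rho,\nu)$-start for some solution.*

The number $\rho$ may depend on $n$. Nothing is required of an algorithm when its input is not a $(\rho,\nu)$-start. Supplying $\delta$ can only help an algorithm, so it strengthens the lower bounds.

The following is the argument of [7, Lemma 3 and Theorem 4] with the constants adjusted.

**Lemma 2** *Let $(z^0,\delta)$ be a $(\rho,\nu)$-start for $z^*$, where $\rho<1/\sqrt2$ if $\nu=2$ and $\rho<1/2$ if $\nu=\infty$. Then $z^0-G^{-1}F(z^0)=z^*$ for every nonsingular $G\in\partial F(z^0)$.*

**Proof.** In both cases $|(x_i^0-y_i^0)-(x_i^*-y_i^*)|<\delta$ for all $i$. Hence $G=G(a)$ with $a_i=0$ if $x_i^*>0$ and $a_i=1$ if $y_i^*>0$. It follows that $Gz^*=(-q,0)=Gz^0-F(z^0)$. □

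## 3 A Reduction for P-matrices

Let $A$ be a rational P-matrix of order $m$, and let $b\in\mathbb Q^m$. The positive components of the solution of $\mathrm{LCP}(b,A)$ may differ by exponentially large, unknown factors. We will replace each complementary pair by a chain of pairs whose magnitudes are essentially known in advance.

After multiplication by a common denominator, we may assume that $A$ and $b$ are integral. We first apply the classical lexicographic perturbation, see [4].

**Lemma 3** *One can compute in polynomial time a vector $b'$ and a polynomially bounded positive integer $L$ such that the solution $(u^*,v^*)$ of $\mathrm{LCP}(b',A)$ satisfies*

$$2^{-L}\le u_i^*+v_i^*\le2^L\qquad(i=1,\dots,m).$$

*Given $J:=\{i\mid u_i^*>0\}$, one linear system yields the solution of $\mathrm{LCP}(b,A)$.*

**Proof.** Hadamard's inequality provides an integer $H\ge1$ of polynomial size that bounds the moduli of all minors of $(I,A,b)$. Put

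$$\epsilon:=1/(H+2),\qquad b':=b+(\epsilon,\epsilon^2,\dots,\epsilon^m)^T.$$

Let $B$ have the columns $-Ae_i$ for $i\in J$ and $e_i$ for $i\notin J$. Then $B$ is nonsingular and $u^*+v^*=B^{-1}b'$.

Each component of $\det(B)B^{-1}b'$ is a polynomial in $\epsilon$ of degree at most $m$. Its coefficients are integers of modulus at most $H$, and they are not all zero because $B^{-1}$ has no zero row. Since $H\epsilon/(1-\epsilon)<1$, the value has the sign of the lowest nonzero coefficient. Its modulus lies in $[\epsilon^m,H+1]$. Thus any $L$ with $2^L\ge(H+2)^{m+1}$ gives the bounds.

The statement about signs also gives $B^{-1}b\ge0$. Hence $B^{-1}b$ lists the basic components of the solution of $\mathrm{LCP}(b,A)$. □

The vector $s^*:=u^*-v^*$ satisfies

$$s^*=(I-A)s^*_+-b',\qquad 2^{-L}\le|s_i^*|\le2^L. \tag{2}$$

We next compute the positive part of a scalar $s$ by clipping it alternately from above and from below at decreasing thresholds. Let $R:=2L+3$ and $\theta\in[1,2)$, and define

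$$\tau_j:=\theta\,2^{L-j}\quad(-1\le j\le R-1),\qquad\tau_R:=0.$$

The expected magnitudes are $d_j:=\tau_j$ for $1\le j<R$ and $d_R:=\tau_{R-1}$. Starting from $w_0:=s$, put, for $j=1,\dots,R$,

$$\xi_j:=(w_{j-1}-\tau_j)_+,\qquad w_j:=\xi_j-w_{j-1},\qquad\zeta_j:=w_j+\tau_j. \tag{3}$$

Then $\zeta_j=(\tau_j-w_{j-1})_+$. So $(\xi_j,\zeta_j)$ is a nonnegative complementary pair with $\xi_j+\zeta_j=|w_{j-1}-\tau_j|$.

**Lemma 4** *Let $2^{-L}\le|s|\le2^L$.*

(a) *We have $\sum_{j\ \mathrm{odd}}\xi_j=s_+$.*

(b) *If $0<\eta\le1$ and*

$$\big|\,|s|-\theta2^l\,\big|\ge\eta\,\theta2^l\qquad\text{for all } l\in\mathbb Z, \tag{4}$$

*then $\eta d_j\le\xi_j+\zeta_j\le3d_j$ for $j=1,\dots,R$.*

**Proof.** We claim that

$$w_j=\operatorname{mid}\big(-\tau_j,(-1)^js,\tau_{j-1}\big)\qquad(0\le j\le R). \tag{5}$$

For $j=0$ this follows from $|s|\le\tau_0$. The induction step follows from $w_j=-\min\{w_{j-1},\tau_j\}$ and $-\tau_{j-1}\le\tau_j\le\tau_{j-2}$.

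(a) If $s<0$, then (5) gives $w_{j-1}\le0$, and hence $\xi_j=0$, for all odd $j$. If $s>0$, the same holds for all even $j$. In this case we also have $w_R=0$, because $R$ is odd and $\tau_R=0$. Since $\xi_j=w_j+w_{j-1}$, we obtain

$$\sum_{j\ \mathrm{odd}}\xi_j=\sum_{j=1}^R(-1)^{j-1}\xi_j=w_0+w_R=s.$$

(b) Let $j<R$. By (5), $w_{j-1}\in[-2\tau_j,4\tau_j]$. Thus $|w_{j-1}-\tau_j|\le3\tau_j$, with equality at both endpoints. In the interior of the interval we have $w_{j-1}=\pm s$, and (4) gives $|w_{j-1}-\tau_j|\ge\eta\tau_j$.

Finally, $\tau_{R-2}<2^{-L}\le|s|$. Therefore $w_{R-1}\in\{-d_R,2d_R\}$, which settles the case $j=R$. □

Now take one chain for each $i=1,\dots,m$, with its own parameter $\theta_i$ and corresponding numbers $\tau_{ij}$ and $d_{ij}$. Regard the $\xi_{ij}$ as $mR$ independent variables, and define successively

$$\begin{aligned}
u_i&:=\sum_{j\ \mathrm{odd}}\xi_{ij},& w_{i0}&:=\big((I-A)u-b'\big)_i,\\
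w_{ij}&:=\xi_{ij}-w_{i,j-1},\qquad&\zeta_{ij}&:=w_{ij}+\tau_{ij}\qquad(j=1,\dots,R).
\end{aligned} \tag{6}$$

These formulas define an affine map $\zeta=\hat M\xi+\hat q$. The essential point is that coupling the chains in this way preserves the P-property.

**Lemma 5** *$\hat M$ is a P-matrix. The solution of $\mathrm{LCP}(\hat q,\hat M)$ is obtained by applying (3) to each $s_i^*$.*

**Proof.** Let $\zeta=\hat M\xi$ and $\xi_{ij}\zeta_{ij}\le0$ for all $i,j$. Then (6) holds with $b'$ and all $\tau_{ij}$ replaced by zero. The numbers $\xi_{ij}$ and $-\zeta_{ij}=-w_{ij}$ have a nonnegative product and the sum $w_{i,j-1}$. Hence there are $\lambda_{ij}\in[0,1]$ with

$$\xi_{ij}=\lambda_{ij}w_{i,j-1},\qquad w_{ij}=-(1-\lambda_{ij})w_{i,j-1}. \tag{7}$$

It follows that $u_i=\mu_iw_{i0}$, where

$$\mu_i:=\sum_{j\ \mathrm{odd}}\lambda_{ij}\prod_{l<j}(1-\lambda_{il}).$$

The terms are nonnegative, and their sum over all $j$ is $1-\prod_j(1-\lambda_{ij})$. Thus $\mu_i\in[0,1]$. Since $(Au)_i=u_i-w_{i0}$, we get

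$$u_i(Au)_i=-\mu_i(1-\mu_i)w_{i0}^2\le0\qquad(i=1,\dots,m).$$

By (1), $u=0$. Then $w_{i0}=0$ for all $i$, and (7) gives $\xi=0$. So $\hat M$ satisfies (1).

Next, apply (3) to each $s_i^*$. The resulting pairs are nonnegative and complementary. Lemma 4(a) gives $u=s_+^*$, and (2) shows that $w_{i0}$ in (6) equals $s_i^*$. Hence these pairs satisfy (6). □

It remains to arrange (4) without knowing $s^*$. We do this by trying several shifts of the thresholds, in the spirit of the shifting technique of Hochbaum and Maass [9]. For an integer $K\ge2$, let

$$\Theta_K:=\{1+h/K\mid h=0,\dots,K-1\}.$$

**Theorem 6** *Let $A$ be a rational P-matrix of order $m$, let $b\in\mathbb Q^m$, and let $K\ge2$ be an integer. For each $\theta\in\Theta_K^m$, one can construct a problem $\mathrm{LCP}(q,M)$ with the following properties, in time polynomial in the size of $(A,b)$ and in $\log K$.*

(a) *$M$ is a P-matrix.*

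(b) *The solution $z^*$ yields the solution of $\mathrm{LCP}(b,A)$ in polynomial time.*

(c) *There is a vector $\bar\theta\in\Theta_K^m$, depending only on $A$, $b$ and $K$, such that*

$$e\le x^*+y^*\le12K\,e \tag{8}$$

*whenever $\theta_i\ne\bar\theta_i$ for all $i$.*

*In particular, for $K=m+1$, at least one of the $m+1$ vectors $\theta$ with equal components gives (8).*

**Proof.** Put $\eta:=1/(4K)$, and let $S$ be the diagonal matrix with entries $1/(\eta d_{ij})$. Define

$$M:=S\hat MS^{-1},\qquad q:=S\hat q.$$

The principal minors are unchanged, and the solution is $(S\xi,S\zeta)$ with $(\xi,\zeta)$ from Lemma 5. This proves (a). From $\xi$ we recover $u^*=s_+^*$, so (b) follows from Lemma 3.

The numbers $t=\vartheta2^l$ with $\vartheta\in\Theta_K$ and $l\in\mathbb Z$ are distinct. The ratio of consecutive ones is at least

$$\frac{2K}{2K-1}>\frac{4K+1}{4K-1}=\frac{1+\eta}{1-\eta}.$$

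Thus the intervals $((1-\eta)t,(1+\eta)t)$ are pairwise disjoint. For $s=s_i^*$, condition (4) therefore fails for at most one element of $\Theta_K$. Call it $\bar\theta_i$, choosing an arbitrary element if there is none. Lemma 4(b) now gives (8), because $3/\eta=12K$.

If $K=m+1$, some element of $\Theta_K$ differs from all of $\bar\theta_1,\dots,\bar\theta_m$. □

**Theorem 7** *Fix $\varepsilon>0$ and $\nu\in\{2,\infty\}$. For rational LCPs with P-matrices, the following statements are equivalent.*

(a) *These problems can be solved in polynomial time.*

(b) *$T_\nu(n^\varepsilon)$ can be solved in polynomial time.*

(c) *Those with a strictly complementary solution can be solved in time polynomial in their size and in $\|z^*\|_\infty/\delta(z^*)$.*

**Proof.** Clearly (a) implies (b) and (c). For the converses, take $K=m+1$ and form the $m+1$ problems at the end of Theorem 6. They have order $N=mR$.

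Under (c), the algorithm solves any of them that satisfies (8) within a known polynomial time bound. Run it on all $m+1$ problems, stop each run at that bound, and check the outputs. At least one output is a solution, and Theorem 6(b) gives (a).

Under (b), choose a polynomially bounded $n\ge N$ with $n^\varepsilon\ge12K\sqrt N$. Enlarge each problem to order $n$ by adding the equations $y_i=x_i+1$ for $i>N$. The matrices remain P-matrices. Put $\delta:=1$, $x^0:=0$, and let $y_i^0$ be $0$ for $i\le N$ and $1$ for $i>N$. Whenever (8) holds, $\delta(z^*)\ge1$ and

$$\|z^0-z^*\|_\nu\le12K\sqrt N\le n^\varepsilon.$$

We now run, stop and check the algorithm as before. □

A constant radius has a consequence too, although a weaker one.

**Corollary 8** *Let $K\ge2$ be a fixed integer. If $T_\infty(6K)$ can be solved in polynomial time for P-matrices, then a randomized algorithm solves every P-matrix LCP of order $m$ in expected time $(K/(K-1))^m$ times a polynomial in its size.*

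**Proof.** A uniformly random $\theta\in\Theta_K^m$ gives (8) with probability at least $(1-1/K)^m$. In that event, $z^0=6Ke$ and $\delta=1$ form a $(6K,\infty)$-start. Repeat the time-limited run with independent choices of $\theta$ until its output is a solution. □

## 4 The Number of Newton Systems

We now turn to an unconditional bound. A *Newton system method* is a deterministic procedure that receives $n$, $q$, $z^0$ and $\delta$, but not $M$. In each step it chooses $a\in[0,1]^n$ and $r\in\mathbb R^{2n}$, and it is told $G(a)^{-1}r$. All other computations are free. It finally returns a vector $x$, which must be the $x$-part of the solution.

The matrix $G(a)$ need not belong to the generalized Jacobian at any current iterate. A full Newton step is the case $r=(-q,0)$. The choice $a=e$, $r=(0,v)$ returns $(v,Mv)$. Thus the model covers Algorithm 1 of [7] with arbitrary stepsizes, the computation of basic solutions in block pivoting methods, and evaluations of $F$. It does not provide products with $M^T$.

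**Theorem 9** *Let $N_\nu(n,\rho)$ be the least worst-case number of systems with which a Newton system method solves $T_\nu(\rho)$ for all P-matrices of order $n$. Then*

$$N_\infty(n,\rho)=\begin{cases}1&\text{if }0<\rho<1/2,\\ n&\text{if }\rho>1/2,\end{cases}\qquad\quad N_2(n,\rho)\ge\min\{n,\lceil2\rho^2\rceil\}.$$

*The lower bounds hold even for strictly complementary solutions.*

**Proof.** One system suffices for $\rho<1/2$ by Lemma 2. With $n$ systems one obtains all columns of $M$, and hence the solution.

We will show that $n-1$ systems do not suffice if either $\nu=\infty$ and $\rho>1/2$, or $\nu=2$ and $\rho^2>(n-1)/2$. The bound on $N_2$ follows by applying this in dimension $\min\{n,\lceil2\rho^2\rceil\}$ and adding equations $y_i=x_i+1$ whose solution is included in $z^0$. It also gives $N_\infty\ge N_2\ge1$ for every $\rho>0$.

*The instances.* Fix $1<\sigma_1<\sigma_2$, and put

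$$\Sigma:=\{-\sigma_1,\sigma_1,\sigma_2\},\qquad q:=-\sigma_1e,\qquad\delta:=1.$$

Let $(x_1^0,y_1^0):=(1,0)$ and $(x_i^0,y_i^0):=(1/2,1/2)$ for $i>1$. Call $(M,s)$ *admissible* if $M$ is lower triangular with unit diagonal, $s\in\Sigma^n$, $s_1=\sigma_1$, and

$$(M-I)s_++q+s=0. \tag{9}$$

Then $M$ is a P-matrix, and $z^*=(s_+,(-s)_+)$ is the solution. It is strictly complementary with $\delta(z^*)>1$. Moreover,

$$\|z^0-z^*\|_\infty\le\sigma_2-\tfrac12,\qquad\|z^0-z^*\|_2^2\le(\sigma_2-1)^2+(n-1)\big((\sigma_2-\tfrac12)^2+\tfrac14\big).$$

Choose $\sigma_1$ and $\sigma_2$ so close to $1$ that $\|z^0-z^*\|_\nu<\rho$ for all admissible pairs.

*The invariant.* The answer to a query $(a,r)$ with $r=(r^1,r^2)$ is $(v,Mv-r^1)$, where

$$v+(I-D_a)(M-I)v=r^2+(I-D_a)r^1. \tag{10}$$

Let $V$ be the span of the vectors $v$ returned so far. Every P-matrix that agrees with $M$ on $V$ gives the same answers to the queries made so far.

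For $p\ne0$, let $\ell(p)$ be the index of its last nonzero component. If $V\ne\mathbb R^n$, let $p(V)$ minimize $\ell$ over $V^\perp\setminus\{0\}$. This vector is unique up to a factor. We will answer up to $n-1$ queries so that there is always an admissible pair $(M,s)$, consistent with all answers, for which

$$p(V)^Ts_+\ne0. \tag{11}$$

Initially we take $M=I$ and $s=\sigma_1e$. Then $V=\{0\}$ and $p(V)=e_1$.

*Answering a query.* Suppose that at most $n-2$ queries have been answered, so that $\dim V^\perp\ge2$. Let $i<j$ be the two smallest values of $\ell$ on $V^\perp\setminus\{0\}$. Normalize $p:=p(V)$ by $p^Ts_+=1$, and choose $p'\in V^\perp$ with $\ell(p')=j$ and $p'_j=1$. The vectors of $V^\perp$ that vanish beyond position $j$ form the span of $p$ and $p'$.

For $t\in\Sigma$, let $s(t)$ be $s$ with its $j$th component replaced by $t$. Define

$$g(t):=(s_j-t)e_j-\big(t_+-(s_j)_+\big)(M-I)e_j,\qquad M(t):=M+g(t)p^T.$$

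The vector $g(t)$ vanishes before position $j$, and $p$ vanishes beyond position $i<j$. Hence $M(t)$ is lower triangular with unit diagonal, and $p^Ts(t)_+=1$. Substitution in (9) shows that $(M(t),s(t))$ is admissible. Also, $M(t)$ agrees with $M$ on $V$.

Let $v(t)$ solve (10) for the new query and the matrix $M(t)$. By forward substitution, its first $j-1$ components do not depend on $t$. Neither does $\lambda:=p^Tv(t)$. With $\kappa:=1-a_j$, row $j$ of (10) gives

$$v_j(t)=c_1+\kappa\lambda t,$$

where $c_1$ is independent of $t$.

If $\lambda=0$, we keep $(M,s)$ and answer accordingly. Then $p(V)$ is unchanged, and (11) persists.

If $\lambda\ne0$, answering according to $M(t)$ replaces $p(V)$ by

$$p'-\lambda^{-1}\big(p'^Tv(t)\big)\,p.$$

Indeed, up to a factor this is the only nonzero vector in the span of $p$ and $p'$ that is orthogonal to $v(t)$. Its inner product with $s(t)_+$ is

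$$p'^Ts(t)_+-\lambda^{-1}p'^Tv(t)=c_2+t_+-\kappa t,$$

where $c_2$ is independent of $t$. On $\Sigma$, the function $t_+-\kappa t$ takes the values $\kappa\sigma_1$, $(1-\kappa)\sigma_1$ and $(1-\kappa)\sigma_2$. These are not all equal. So some $t\in\Sigma$ preserves (11), and we continue with $(M(t),s(t))$.

*Conclusion.* Suppose that the method stops after at most $n-1$ queries. Let $(M,s)$ be the final pair and $z^*$ its solution, and put

$$M_\epsilon:=M+\epsilon\,e_1p(V)^T.$$

For small $\epsilon\ne0$, this is a P-matrix that gives the same answers as $M$. By strict complementarity, its solution has the same positive components as $z^*$ and tends to $z^*$ as $\epsilon\to0$. Hence $(z^0,1)$ is a $(\rho,\nu)$-start for it as well.

However, $x_1^*>0$, while (11) gives

$$(M_\epsilon x^*+q)_1=\epsilon\,p(V)^Tx^*\ne0.$$

The two solutions therefore have different $x$-parts, and the method fails on one of the two problems. □

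The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [15]. The additional constraint here is that every change of the matrix must keep the solution near a starting point that was announced in advance.

## 5 Nondegenerate Matrices

In the Euclidean norm, a bounded radius limits the number of indices about which the starting point can be misleading. This gives the following positive result.

**Theorem 10** *Fix $\rho>0$, and put $k:=\lfloor\rho^2/2\rfloor$. For nondegenerate matrices, $T_2(\rho)$ can be solved in polynomial time by testing $O(n^k\log n)$ index sets, each with one linear system. The implied constant depends only on $\rho$.*

**Proof.** After scaling $q$ and $z^0$, assume $\delta=1$. Put $s:=x^0-y^0$ and $s^*:=x^*-y^*$. Then $\|s-s^*\|_2^2\le2\rho^2$, and every nonzero $s_i^*$ has modulus at least $1$. Choose a rational $\eta\in(0,1)$ with $2\rho^2/(2-\eta)^2<k+1$, and let

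$$B:=\{i\in\mathcal I\mid|s_i|\ge1-\eta\},\qquad t:=\lceil2\rho^2/\eta^2\rceil.$$

If $i\in B$ and $s_is_i^*<0$, then $|s_i-s_i^*|\ge2-\eta$. There are at most $k$ such indices. If $i\notin B$ and $s_i^*\ne0$, then $|s_i-s_i^*|>\eta$. There are at most $t$ such indices.

For fixed $t$, Naor, Schulman and Srinivasan [14] construct in polynomial time a family $\mathcal U$ of $O(\log n)$ subsets of $\mathcal I$ with the following property: whenever $T'\subseteq T\subseteq\mathcal I$ and $|T|\le t$, some $U\in\mathcal U$ satisfies $U\cap T=T'$. Consider the sets

$$J=\big(\{i\in B\mid s_i>0\}\,\triangle\,E\big)\cup(U\setminus B),\qquad E\subseteq B,\quad|E|\le k,\quad U\in\mathcal U,$$

where $\triangle$ is the symmetric difference. One of them contains all $i$ with $s_i^*>0$ and no $i$ with $s_i^*<0$. For this set, $x^*$ is the unique solution of

$$M_{JJ}x_J=-q_J,\qquad x_i=0\quad(i\notin J).$$

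It suffices to solve this system for every listed $J$ and to check the signs of $x$ and $Mx+q$. □

For the lower bound we modify Chung's encoding of binary choices [3]. A small perturbation of the diagonal block lets a single linear expression test both the cardinality and the edge weight of a vertex set.

Let $W$ be a symmetric integer matrix of order $n$ with zero diagonal, and let $1\le k\le n$. Write $w(S):=e^TW_{SS}e$. A *zero-weight $k$-set* is a set $S\subseteq\mathcal I$ with $|S|=k$ and $w(S)=0$. If $W$ is the adjacency matrix of the complement of a graph, these sets are the $k$-cliques of the graph.

**Lemma 11** *Given $W$, $k$ and a rational $\eta\in(0,1)$, one can construct in polynomial time an LCP of order $n+2$ with a nondegenerate matrix that is solvable if and only if a zero-weight $k$-set exists. One can also construct two pairs which, in that case, are a $(\rho_2,2)$-start and a $(\rho_\infty,\infty)$-start for a strictly complementary solution, where*

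$$\rho_2:=\frac{\sqrt{2k}+2\eta}{1-\eta},\qquad\rho_\infty:=\frac{1/2+\eta}{1-\eta}.$$

**Proof.** Put $\omega:=\max\{1,\|W\|_\infty\}$, using the row-sum norm, and $\epsilon:=\eta/(8n\omega^2)$. Let $x$ and $y$ denote the first $n$ pairs of variables, and consider the equations

$$\begin{gathered}
y=e-x+\epsilon Wx,\\
y_{n+1}=2+h(x)-x_{n+1},\qquad y_{n+2}=2-h(x)-x_{n+2},
\end{gathered} \tag{12}$$

where $h(x):=4(e^Tx-k)/\epsilon$. Every principal submatrix of this LCP is block triangular with strictly diagonally dominant diagonal blocks. So the matrix is nondegenerate.

Suppose that the first $n$ pairs are nonnegative and complementary, and let $S$ be the support of $x$. Then $x_S=(I-\epsilon W_{SS})^{-1}e$. For any set $S$, define $x$ by this formula and by zero outside $S$. Since $\epsilon\omega\le1/8$, the Neumann series gives

$$|x_i-1|\le\frac{\eta}{4n}\quad(i\in S),\qquad|y_i-1|\le\frac{\eta}{4n}\quad(i\in\mathcal I\setminus S), \tag{13}$$

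and

$$\big|e^Tx-|S|-\epsilon w(S)\big|\le2n\epsilon^2\omega^2=\frac{\epsilon\eta}{4}. \tag{14}$$

In particular, every $S$ gives nonnegative complementary pairs. The last two pairs in (12) can be completed to a solution if and only if $|h(x)|\le2$.

If $|S|\ne k$, then (14) and $|\epsilon w(S)|\le1/8$ imply $|e^Tx-k|>1/2$, and so $|h(x)|>2$. If $|S|=k$, then (14) reads $|h(x)-4w(S)|\le\eta$. As $w(S)$ is an integer, $|h(x)|\le2$ holds exactly when $w(S)=0$. This proves the equivalence.

For a zero-weight $k$-set $S$, let $z^*$ be the solution with $x_{n+1}=x_{n+2}=0$. Let $\chi$ be the indicator vector of $S$, and put

$$\bar z:=\big((\chi,0,0),(e-\chi,2,2)\big).$$

By (13) and $|h(x)|\le\eta$, we have $\|z^*-\bar z\|_\infty\le\eta$ and $\|z^*-\bar z\|_2\le2\eta$. Thus $z^*$ is strictly complementary, and $\delta(z^*)\ge\delta:=1-\eta$.

The point $((0,0,0),(e,2,2))$ has Euclidean distance $\sqrt{2k}$ from $\bar z$. The point $((e/2,0,0),(e/2,2,2))$ has maximum-norm distance $1/2$ from $\bar z$. Neither point depends on $S$. Together with $\delta$, they are the required starts. □

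We use three facts about deciding whether a graph on $n$ vertices has a $k$-clique. The problem is NP-complete. It has no algorithm with running time $f(k)n^{O(1)}$ unless FPT = W[1] [5]. It has none with running time $f(k)n^{o(k)}$ under the Exponential Time Hypothesis (ETH), which asserts that 3-SAT requires time exponential in the number of variables [2]. Here and below, $f$ is any computable function.

**Theorem 12** *For nondegenerate matrices, the following statements hold, even if the start belongs to a strictly complementary solution.*

(a) *$T_\infty(\rho)$ is NP-hard for every fixed $\rho>1/2$.*

(b) *Under ETH, no algorithm solves $T_2(\rho)$ for all positive integers $\rho$ in time $f(\rho)\cdot\mathrm{size}^{\,o(\rho^2)}$.*

(c) *Let $\rho:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Then $T_2(\rho(n))$ cannot be solved in polynomial time unless* FPT = W[1].

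**Proof.** Apply Lemma 11 to a clique instance with $k\ge2$. Run the supposed algorithm up to its time bound, and accept exactly when it returns a solution of the LCP. This decides the clique instance, provided that the radius from Lemma 11 is at most $\rho$.

For (a), choose a fixed $\eta$ with $\rho_\infty\le\rho$.

For (b) and (c), choose $\eta:=1/(2k+3)$. Then $\rho_2\le\sqrt{2k}+1$, and the size of the LCP is bounded by a polynomial in $n$ that does not depend on $k$. Taking $\rho:=\lceil\sqrt{2k}\rceil+1$ proves (b).

For (c), first add isolated vertices until $\rho(n+2)\ge\sqrt{2k}+1$. Their number is bounded by a computable function of $k$, so the total running time has the form $f(k)n^{O(1)}$. □

## 6 Final Remarks

The results above show in what sense the radius of Fischer and Kanzow is best possible. In the maximum norm, their factor $1/3$ can be raised to any number below $1/2$. Above $1/2$, the problem is NP-hard for nondegenerate matrices, and for P-matrices the starting point saves no Newton system in the worst case. In the Euclidean norm every constant factor is attainable in polynomial time, while the factor $n^\varepsilon$ is already as hard for P-matrices as having no starting point.

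The Harker–Pang method keeps the equation $y=Mx+q$ satisfied. The Euclidean assertions of Theorems 7 and 12 remain true if this is required of $z^0$. Indeed, the orthogonal projection onto this affine space is computable in polynomial time and does not increase the distance to $z^*$.

Two questions remain open. For P-matrices, we have not shown that a constant maximum-norm radius is polynomially equivalent to the general problem; Corollary 8 gives only an exponential-time consequence. Also, Theorem 9 does not cover randomized methods or methods that use $M^T$, and we do not know how many systems they need.
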